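\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newenvironment{proof}{\noindent\textbf{Proof:} }{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Short Proof of the Mean-Field Limit in a Retrial Supermarket Model, with Corrected Limiting Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the retrial supermarket model of Li, Wang, Lui and Wang, each of $N$ servers has its own orbit, a primary customer probes $d_1$ randomly chosen servers, and a retrial customer probes $d_2$. Arrivals are Poisson, and service and retrial times are exponential. Their main theorem asserts that, as $N\to\infty$, the fraction vector follows the solution of a system of differential equations, uniformly over all initial states and over bounded time intervals. We show that the system printed there is not the limit of the model, and we correct it.

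For the corrected system we give a short, self-contained proof of the theorem, with the same test functions and the same uniformity, for all positive rates and all $d_1,d_2\ge1$. In suitable coordinates the drift is one-sided Lipschitz in a weighted $\ell^2$ norm. A single mean-square estimate then gives existence, uniqueness and convergence, with an error of order $N^{-1/2}$. The proof needs no stability condition, moment bound, coupling or semigroup theory.

\medskip
\noindent\textbf{Keywords:} Supermarket model; retrial queue; mean-field limit; one-sided Lipschitz condition.
\end{abstract}

\section{Introduction}

Retrial queues describe service systems in which a blocked customer waits in an orbit and tries again later. Their theory is presented in the books by Falin and Templeton \cite{FT} and Artalejo and G\'omez-Corral \cite{AG}.

In a supermarket model, each customer probes a few servers at random and joins the least loaded one. Vvedenskaya et al \cite{VDK} obtained its mean-field limit through operator semigroups, Mitzenmacher \cite{Mit} used density-dependent jump processes, and Graham \cite{Gr00} proved chaoticity on path space. Cuesta et al \cite{CJPB} recently treated a loss model with immediate retrials, which has no orbits. Li, Wang, Lui and Wang \cite{LWLW} introduced the model with orbits that we study here. Their main result \cite[Theorem 4]{LWLW} states that
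\begin{equation}
\lim_{N\to\infty}\ \sup_{0\le t\le T}\ \sup_{(\bg,\bh)\in\Omega_N}
\bigl|\mathbf T_N(t)f(\bg,\bh)-f(\bu(t,\bg,\bh))\bigr|=0
\label{main}
\end{equation}
for every continuous $f$ and every $T>0$. Here $\Omega_N$ and $\mathbf T_N$ are the state space and the semigroup of the $N$-server system, and $\bu$ solves the limiting differential equations. Their argument passes through a coupling with M/M/1 retrial queues, two moment bounds, an infinite Jacobian matrix, first and second derivatives of the flow, and a core for the limiting generator. It assumes that the load is below one, and its Lipschitz estimate requires $d_2\ge2$.

Mean-field limits also follow from several general theorems. Kurtz \cite{Ku} and Darling and Norris \cite{DN} treated finite-dimensional Lipschitz drifts, and Armbruster \cite{Ar} gave an elementary mean-square proof in that setting. Gast and Gaujal \cite{GG} obtained error bounds in finite dimensions under a one-sided Lipschitz condition. Barbour and Luczak \cite{BL} allowed countably many types and unbounded rates, under moment bounds on the initial state. These results do not give (\ref{main}), whose supremum includes states with arbitrarily long orbits and arbitrarily large retrial rates. We know of no other proof of (\ref{main}) in the literature.

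This paper makes two contributions. The first is a correction. With the differential equations printed in \cite{LWLW}, statement (\ref{main}) is false for the model defined there; for $d_2\ge2$ those equations do not even preserve the state space. We replace them by the equations that the model does satisfy in the limit. The second contribution is a short proof of (\ref{main}) for these equations, with the model, the metric and the test functions unchanged. It holds for all positive rates and all $d_1,d_2\ge1$, and it gives a rate of convergence.

The proof rests on two observations. The retrial terms are unbounded, but in suitable coordinates they are dissipative up to a bounded error. Also, every successful retrial uses up an idle server, so the system makes only $O(N)$ jumps in a bounded time, however long its orbits are. The surrounding technique is known. Our mean-square estimate is of the kind used in \cite{Ar,GG}, weighted $\ell^2$ norms were applied to the supermarket model by Graham \cite{Gr05}, and the construction of a solution as a Cauchy limit is standard for dissipative equations \cite{Br}. What we add is the choice of coordinates and weights that makes all constants independent of the initial state.

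Section 2 describes the model and the coordinates. Section 3 computes the drift and sets up the differential equations. Section 4 proves the one-sided Lipschitz condition and the mean-square estimate, and solves the equations. Section 5 proves (\ref{main}). Section 6 shows why the correction is necessary, and Section 7 concludes.

\section{The Retrial Supermarket Model}

In this section, we recall the model of \cite[Section 2]{LWLW} and embed its state space in a Hilbert space.

\subsection{Model description}

Fix $\lambda,\mu,\theta>0$ and integers $d_1,d_2\ge1$. There are $N$ servers, each of which is idle or busy and has an orbit of unlimited size. Service times are exponential with rate $\mu$, and a customer leaves after service. Primary customers arrive in a Poisson stream of rate $N\lambda$, and every customer in an orbit makes retrials at rate $\theta$.

A primary customer probes $d_1$ servers and a retrial customer probes $d_2$, drawn independently and uniformly from all $N$. If some probed server is idle, the customer starts service at the idle probed server with the shortest orbit. If all are busy, a primary customer joins the shortest of their orbits, while a retrial customer stays where it is. Ties are broken uniformly at random, and all clocks and choices are independent. We do not assume $\lambda<\mu$.

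\subsection{The Markov process and its coordinates}

For $k\ge0$, let $g_k$ and $h_k$ be the fractions of servers that are busy and idle, respectively, and have at least $k$ customers in their orbit. The vector $\bu=(\bg,\bh)$ lies in
\[
\widetilde\Omega=\{(\bg,\bh): g_0\ge g_1\ge\cdots\ge0,\ \ h_0\ge h_1\ge\cdots\ge0,\ \ g_0+h_0=1\},
\]
which is compact under the metric
\[
\rho(\bu,\bu')=\sup_{k\ge0}\frac{\max\{|g_k-g_k'|,|h_k-h_k'|\}}{k+1}.
\]
The mean orbit length is $m=m(\bu)=\sum_{k\ge1}(g_k+h_k)$. Let $\Omega=\{\bu\in\widetilde\Omega:m(\bu)<\infty\}$, and let $\Omega_N$ consist of the points of $\Omega$ whose entries are multiples of $1/N$. The fraction vector $U^{(N)}(t)$ is a Markov chain on $\Omega_N$, and
\[
\mathbf T_N(t)f(\bg,\bh)=E\bigl[f(U^{(N)}(t))\mid U^{(N)}(0)=(\bg,\bh)\bigr].
\]

We work with the coordinates
\[
b=g_0,\qquad w_k=g_0+h_k,\qquad v_k=g_k+h_k\quad(k\ge1),\qquad n=b+m.
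\]
Thus $b$ is the fraction of busy servers, $1-w_k$ is the fraction that are idle with an orbit shorter than $k$, $v_k$ is the fraction with an orbit of length at least $k$, and $n$ is the number of customers per server. For $k\ge1$ we recover $h_k=w_k-b$ and $g_k=v_k-w_k+b$.

We identify $\bu\in\Omega$ with the point $x=(n,b,(w_k),(v_k))$ of the Hilbert space $H$ with norm
\[
\|x\|^2=n^2+b^2+\sum_{k\ge1}\frac{w_k^2+v_k^2}{k^2},
\]
and write $X^N(t)$ for the point identified with $U^{(N)}(t)$. The Cauchy--Schwarz inequality gives
\begin{equation}
\rho(\bu,\bu')\le\sqrt3\,\|x-x'\|.
\label{metric}
\end{equation}

\section{The System of Differential Equations}

In this section, we compute the drift of $X^N$, read off the limiting equations, and record two elementary lemmas.

\subsection{The drift and the limiting equations}

Fix a state in $\Omega_N$. A customer who probes $d$ servers enters an idle server with probability $1-b^d$, and enters one whose orbit is shorter than $k$ with probability $1-w_k^d$. In particular, a retrial succeeds with probability
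\[
r=1-b^{d_2},
\]
whichever orbit it comes from. Below, each increase or decrease has size $1/N$.

\textbf{Case one (Service completions):} These decrease $n$ and $b$ at rate $N\mu b$. They decrease $w_k$ when the server's orbit is shorter than $k$, which happens at rate $N\mu(g_0-g_k)=N\mu(w_k-v_k)$.

\textbf{Case two (Primary arrivals):} These increase $n$ at rate $N\lambda$, $b$ at rate $N\lambda(1-b^{d_1})$, and $w_k$ at rate $N\lambda(1-w_k^{d_1})$. They increase $v_k$ when all probed servers are busy and the shortest of their orbits has length $k-1$, which happens at rate $N\lambda(g_{k-1}^{d_1}-g_k^{d_1})$.

\textbf{Case three (Successful retrials):} These leave $n$ unchanged and have two effects. Through the server entered, they increase $b$ at rate $N\theta mr$ and $w_k$ at rate $N\theta m(1-w_k^{d_2})$. Through the orbit left, they decrease $v_k$ if that orbit had length $k$, and they decrease $w_k$ if its server is also idle. The rates are $N\theta rk(v_k-v_{k+1})$ and $N\theta rk(w_k-w_{k+1})$.

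\textbf{Case four (A retrial customer enters its own server):} The two effects in Case three add, with one exception. If a customer from an orbit of length $k$ enters the server of that same orbit, the server becomes busy and $w_k$ does not decrease. Each idle server with orbit length $k$ emits retrials at rate $\theta k$, and the probabilities of entering these servers sum to $w_k^{d_2}-w_{k+1}^{d_2}$. The exception therefore has rate $\theta k(w_k^{d_2}-w_{k+1}^{d_2})$.

\medskip
Cases one to three give the following system, where $k\ge1$:
\begin{align}
\dot b&=\lambda(1-b^{d_1})-\mu b+\theta m(1-b^{d_2}),\label{eb}\\
\dot w_k&=\lambda(1-w_k^{d_1})-\mu(w_k-v_k)+\theta m(1-w_k^{d_2})+\theta rk(w_{k+1}-w_k),\label{ew}\\
\dot v_k&=\lambda(g_{k-1}^{d_1}-g_k^{d_1})+\theta rk(v_{k+1}-v_k).\label{ev}
\end{align}
A \emph{solution} is a map $\bu:[0,\infty)\to\Omega$ whose entries are differentiable and satisfy (\ref{eb}) to (\ref{ev}) with $m=m(\bu(t))$. In the original variables, with $g_{-1}=g_0$ and $k\ge0$, the system reads
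\begin{align*}
\dot g_k&=\lambda(g_{k-1}^{d_1}-g_k^{d_1})-\mu g_k+\Phi_k-\theta rk(g_k-g_{k+1}),\\
\dot h_k&=\mu g_k-\Phi_k-\theta rk(h_k-h_{k+1}),
\end{align*}
where $\Phi_k=\lambda[(g_0+h_k)^{d_1}-g_0^{d_1}]+\theta m[(g_0+h_k)^{d_2}-g_0^{d_2}]$.

Let $F(x)$ be the vector whose $n$-entry is $\lambda-\mu b$ and whose other entries are the right-hand sides of (\ref{eb}) to (\ref{ev}), with $m=n-b$. On $\Omega$ we have $0\le k(w_k-w_{k+1})\le k(v_k-v_{k+1})\le m$. Hence every entry of $F(x)$ is at most $\lambda+\mu+2\theta m$ in absolute value, and $F(x)\in H$.

\subsection{Two useful lemmas}

The first lemma contains everything we need about the chain. None of its bounds depends on the state.

\begin{Lem}\label{chain}
The drift of $X^N$ at $x$ is $F(x)+\varepsilon_N(x)$, where $\|\varepsilon_N(x)\|\le\theta/N$. Every jump $\Delta$ satisfies $\|\Delta\|^2\le6/N^2$. The expected number of jumps in $[0,T]$ is at most $N(1+\lambda T+2\mu T)$.
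\end{Lem}

\begin{proof}
By Case four, the only nonzero entries of $\varepsilon_N$ are the $w_k$-entries $\theta k(w_k^{d_2}-w_{k+1}^{d_2})/N$. The weight in the norm cancels the factor $k$, and the differences are nonnegative with sum at most one. This gives the first bound.

A jump changes each coordinate by at most $1/N$, and $2+2\sum_k k^{-2}<6$. This gives the second bound.

A jump is an arrival, a service completion or a successful retrial. The expected numbers of the first two kinds are at most $N\lambda T$ and $N\mu T$. Each successful retrial makes an idle server busy, so the number of these is at most $N$ plus the number of completions. This gives the third bound, and shows that the chain does not explode.
\end{proof}

The second lemma identifies the equation for the mean orbit length.

\begin{Lem}\label{mean}
If $\bu:[0,\infty)\to\Omega$ has continuous entries and satisfies (\ref{ev}), then $m=m(\bu(t))$ is continuously differentiable and
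\begin{equation}
\dot m=\lambda b^{d_1}-\theta rm.
\label{em}
\end{equation}
If $\bu$ is a solution, then $x(t)$ is a $C^1$ curve in $H$ and $\dot x=F(x)$.
\end{Lem}

\begin{proof}
Sum (\ref{ev}) over $k\le K$ and integrate. As $K\to\infty$, we have $g_K\downarrow0$ and $\sum_{k\le K}k(v_k-v_{k+1})\uparrow m$. Monotone convergence gives
\[
m(t)+\theta\int_0^t rm\,ds=m(0)+\lambda\int_0^t b^{d_1}\,ds.
\]
So $m$ is locally bounded, hence continuous, and (\ref{em}) follows. For a solution, adding (\ref{eb}) and (\ref{em}) gives $\dot n=\lambda-\mu b$. The entries of $F(x(t))$ are continuous and uniformly bounded on bounded time intervals. Since $\sum_k k^{-2}<\infty$, the curve $F(x(t))$ is continuous in $H$, which proves the last claim.
\end{proof}

\section{Solution to the Differential Equations}

In this section, we prove a one-sided Lipschitz condition for $F$. We turn it into a mean-square estimate, and deduce that the system has exactly one solution.

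\begin{Lem}\label{osl}
There is a constant $L\ge0$, depending only on $\lambda,\mu,\theta,d_1,d_2$, such that
\[
\langle x-x',F(x)-F(x')\rangle\le L\|x-x'\|^2\qquad\text{for all }x,x'\in\Omega.
\]
\end{Lem}

\begin{proof}
Put $z=x-x'$ and write
\[
F(x)=B(x)+\theta m\,P(x)+\theta r\,Sx.
\]
Here $B$ collects the terms with a factor $\lambda$ or $\mu$. The vector $P(x)$ has $b$-entry $1-b^{d_2}$ and $w_k$-entry $1-w_k^{d_2}$. The linear map $S$ has $w_k$-entry $k(w_{k+1}-w_k)$ and $v_k$-entry $k(v_{k+1}-v_k)$. All other entries of $P$ and $S$ are zero.

The $n$- and $b$-entries of $B$ are Lipschitz functions of $b$. Each entry with index $k$ is a Lipschitz function of $b$ and of the coordinates with indices $k-1$ and $k$, with a constant independent of $k$. The weights $k^{-2}$ are decreasing and summable, so $\|B(x)-B(x')\|\le L_B\|z\|$ for some $L_B=L_B(\lambda,\mu,d_1)$.

The function $s\mapsto1-s^{d_2}$ is decreasing on $[0,1]$ and takes values in $[0,1]$. Hence
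\[
\langle z,P(x)-P(x')\rangle\le0,\qquad\|P(x')\|\le2.
\]

The sequences $(w'_k)$ and $(v'_k)$ are nonincreasing in $[0,1]$, so
\[
\|Sx'\|^2=\sum_{k\ge1}(w'_k-w'_{k+1})^2+\sum_{k\ge1}(v'_k-v'_{k+1})^2\le2.
\]
For any bounded real sequence $(a_k)$,
\[
\sum_{k=1}^K\frac{a_k(a_{k+1}-a_k)}{k}
\le\sum_{k=1}^K\frac{a_{k+1}^2-a_k^2}{2k}
\le\frac{a_{K+1}^2}{2K}+\sum_{k=2}^K\frac{a_k^2}{2k(k-1)}.
\]
Since $2k(k-1)\ge k^2$ for $k\ge2$, letting $K\to\infty$ gives $\langle z,Sz\rangle\le\|z\|^2$.

Now take the inner product of $z$ with
\begin{align*}
F(x)-F(x')={}&[B(x)-B(x')]+\theta m[P(x)-P(x')]+\theta r\,Sz\\
&+\theta(m-m')P(x')+\theta(r-r')Sx'.
\end{align*}
We have $m\ge0$, $0\le r\le1$, $|m-m'|\le\sqrt2\|z\|$ and $|r-r'|\le d_2\|z\|$. The claim follows with $L=L_B+\theta(1+2\sqrt2+\sqrt2\,d_2)$.
\end{proof}

The next lemma treats chains and solutions together. A \emph{system of size $N<\infty$} is the chain $X^N$ with a deterministic initial state. A \emph{system of size $\infty$} is a solution, and we set $1/\infty=0$.

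\begin{Lem}\label{comp}
For each $T>0$ there is a constant $C$, depending only on $T,\lambda,\mu,\theta,d_1,d_2$, with the following property. If $X$ and $X'$ are independent systems of sizes $N,N'\le\infty$ and $\tau\le T$ is a stopping time, then
\[
E\|X(\tau)-X'(\tau)\|^2\le C\Bigl(\|X(0)-X'(0)\|^2+\frac1N+\frac1{N'}\Bigr).
\]
\end{Lem}

\begin{proof}
Let $Z=X-X'$, and let $q(t)$ and $q'(t)$ be the total jump rates of the two systems, which are zero for a solution. The systems never jump together, and $\|Z+\Delta\|^2-\|Z\|^2=2\langle Z,\Delta\rangle+\|\Delta\|^2$. By Lemmas \ref{chain} and \ref{mean}, the drift of $\|Z\|^2$ is therefore at most
\[
2\langle Z,F(X)-F(X')\rangle+2\|Z\|\Bigl(\frac\theta N+\frac\theta{N'}\Bigr)+\frac{6q}{N^2}+\frac{6q'}{N'^2}.
\]
By Lemma \ref{osl}, this is at most $\kappa\|Z\|^2+R$, where
\[
\kappa=2L+2,\qquad R=\frac{\theta^2+6q}{N^2}+\frac{\theta^2+6q'}{N'^2}.
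\]
Let $\sigma_j$ be the time of the $j$th jump of the pair. Only finitely many chain states can be reached by then, so Dynkin's formula applies to $e^{-\kappa t}\|Z(t)\|^2$ and gives
\[
e^{-\kappa T}E\|Z(\tau\wedge\sigma_j)\|^2\le\|Z(0)\|^2+E\int_0^TR\,dt.
\]
The quantity $E\int_0^Tq\,dt$ is the expected number of jumps of $X$, which Lemma \ref{chain} bounds, and likewise for $q'$. Letting $j\to\infty$, Fatou's lemma gives the claim with $C=e^{\kappa T}(\theta^2T+6+6\lambda T+12\mu T)$.
\end{proof}

The following theorem is obtained by comparing two solutions, and then two chains.

\begin{The}\label{exist}
For every $(\bg,\bh)\in\Omega$, the system (\ref{eb}) to (\ref{ev}) has exactly one solution $\bu(t,\bg,\bh)$ that starts at $(\bg,\bh)$.
\end{The}

\begin{proof}
Uniqueness is Lemma \ref{comp} with $N=N'=\infty$.

For existence, round the fractions $g_k-g_{k+1}$ and $h_k-h_{k+1}$ down to multiples of $1/N$, and make the remaining servers idle with empty orbits. By dominated convergence, the resulting states converge to $(\bg,\bh)$ in $H$. Start independent chains $X^N$ from them. By Lemma \ref{comp}, $X^N(t)$ is Cauchy in mean square, uniformly on bounded time intervals. Its limit $x(t)=(n,b,(w_k),(v_k))(t)$ is also the limit of $X^{N+1}(t)$. It is thus independent of itself, and so deterministic.

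The constraints defining $\widetilde\Omega$ pass to the limit, so $(b,(w_k),(v_k))(t)$ defines a point $\bu(t)\in\widetilde\Omega$. Fatou's lemma gives $m(\bu(t))\le n(t)-b(t)$, so $\bu(t)\in\Omega$. Also $n(t)\le n(0)+\lambda t$, since only arrivals add customers.

For each coordinate $i$, Lemma \ref{chain} gives
\[
EX^N_i(t)=X^N_i(0)+\int_0^tE\bigl[F_i(X^N(s))+\varepsilon_{N,i}(X^N(s))\bigr]ds.
\]
The function $F_i$ is a polynomial in finitely many coordinates. It is affine in $n$, and the other coordinates lie in $[0,1]$. Hence $|F_i(X^N(s))-F_i(x(s))|\le c_i(1+n(s))\|X^N(s)-x(s)\|$ for a constant $c_i$, and we may let $N\to\infty$. We obtain $x_i(t)=x_i(0)+\int_0^tF_i(x(s))\,ds$. Thus $\dot n=\lambda-\mu b$, and (\ref{eb}) to (\ref{ev}) hold with $n-b$ in place of $m$.

It remains to check that $n-b=m(\bu)$. Subtracting (\ref{eb}) from $\dot n=\lambda-\mu b$ shows that $n-b$ satisfies the linear equation (\ref{em}). Equation (\ref{ev}) does not involve $m$, so $m(\bu)$ satisfies (\ref{em}) as well, by Lemma \ref{mean}. The two functions agree at $t=0$, and hence for all $t$.
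\end{proof}

\section{The Mean-Field Limit}

In this section, we compare a chain with a solution. This gives Theorem 4 of \cite{LWLW} for the corrected equations, together with a bound on the whole path.

\begin{The}\label{limit}
Let $\lambda,\mu,\theta,T>0$ and $d_1,d_2\ge1$, let $\bu(t,\bg,\bh)$ be the solution of (\ref{eb}) to (\ref{ev}), and let $C$ be the constant of Lemma \ref{comp}. For every $N$, every initial state $U^{(N)}(0)=(\bg,\bh)\in\Omega_N$ and every $\delta>0$,
\begin{equation}
P\Bigl\{\sup_{0\le t\le T}\rho\bigl(U^{(N)}(t),\bu(t,\bg,\bh)\bigr)>\delta\Bigr\}\le\frac{3C}{N\delta^2}.
\label{rate}
\end{equation}
Consequently, for every continuous $f:\widetilde\Omega\to\mathbb C$,
\[
\lim_{N\to\infty}\ \sup_{0\le t\le T}\ \sup_{(\bg,\bh)\in\Omega_N}
\bigl|\mathbf T_N(t)f(\bg,\bh)-f(\bu(t,\bg,\bh))\bigr|=0.
\]
\end{The}

\begin{proof}
Let $x(t)$ be the solution started at $X^N(0)$. Let $\tau$ be the first time that $\|X^N-x\|\ge\delta/\sqrt3$, or $T$ if that is earlier. On the event in (\ref{rate}), inequality (\ref{metric}) and right-continuity give $\|X^N(\tau)-x(\tau)\|^2\ge\delta^2/3$. Lemma \ref{comp} with $N'=\infty$ bounds the mean of the left-hand side by $C/N$, so (\ref{rate}) follows from Markov's inequality.

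Since $\widetilde\Omega$ is compact, $f$ is bounded and its modulus of continuity $\omega_f(\delta)$ tends to zero with $\delta$. By (\ref{rate}), for all $t\le T$ and $(\bg,\bh)\in\Omega_N$,
\[
\bigl|\mathbf T_N(t)f(\bg,\bh)-f(\bu(t,\bg,\bh))\bigr|\le\omega_f(\delta)+\frac{6C\|f\|_\infty}{N\delta^2}.
\]
Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{Rem}\rm
If the chain and the solution start at different points, the same proof gives (\ref{rate}) with $1/N$ replaced by $1/N+\|X^N(0)-x(0)\|^2$. Suppose that $U^{(N)}(0)\to(\bg,\bh)\in\Omega$ in the metric $\rho$ and $m(U^{(N)}(0))\to m(\bg,\bh)$, both in probability. Conditioning on the initial state then shows that $\sup_{t\le T}\rho(U^{(N)}(t),\bu(t,\bg,\bh))\to0$ in probability.
\end{Rem}

\begin{Rem}\rm
The condition on $m$ in Remark 1 cannot be dropped. Let all servers be idle, with $N$ customers in one orbit and none in the others. These states converge in $\rho$ to the empty state. However, (\ref{eb}) and (\ref{em}) form a closed system for $(b,m)$. It starts at $(0,1)$ for every $N$, where $\dot b=\lambda+\theta$, whereas $\dot b=\lambda$ at the empty state. So for small $t>0$ the flow is not continuous in $\rho$. In particular, it does not define a semigroup on $C(\widetilde\Omega)$, which is the setting of the proof in \cite{LWLW}.
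\end{Rem}

\section{Comparison with the Printed Equations}

In this section, we show that the limiting equations of \cite{LWLW} cannot be kept. Nothing above depends on this. For the idle servers, Equation (32) of \cite{LWLW} reads
\begin{equation}
\dot h_l=\mu g_l-\sum_{j\ge l}(h_j-h_{j+1})\bigl[\lambda(h_j+g_l)^{d_1-1}+\theta j(h_j+g_l)^{d_2-1}\bigr],\qquad l\ge0.
\label{printed}
\end{equation}

\begin{Pro}\label{false}
Let $\lambda,\mu,\theta>0$ and $d_1,d_2\ge1$.

(a) There is a state, belonging to $\Omega_N$ for all even $N$, from which the limit of $U^{(N)}$ does not satisfy (\ref{printed}).

(b) If $d_2\ge2$, there is a state, belonging to $\Omega_N$ for all even $N$, from which no solution of (\ref{printed}) stays in $\widetilde\Omega$ for a positive time.
\end{Pro}

\begin{proof}
(a) Let half of the servers be idle with empty orbits, and half be busy with one customer in the orbit. Equation (\ref{printed}) gives $\dot h_0(0)=(\mu-\lambda)/2$. By Theorem \ref{limit} and (\ref{eb}), the limit of $U^{(N)}$ has
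\[
\dot h_0(0)=\frac\mu2-\lambda(1-2^{-d_1})-\frac\theta2(1-2^{-d_2})<\frac{\mu-\lambda}2.
\]

(b) Let half of the servers be busy with empty orbits, and half be idle with $K>2\mu/\theta$ customers in the orbit. Then $h_0-h_1=0$, and (\ref{printed}) gives
\[
\dot h_0(0)-\dot h_1(0)=\frac\mu2-\frac\lambda2(1-2^{1-d_1})-\frac{\theta K}2(1-2^{1-d_2})\le\frac\mu2-\frac{\theta K}4<0.
\]
So $h_0<h_1$ for small $t>0$, which is impossible in $\widetilde\Omega$.
\end{proof}

Part (b) does not use the dynamics of the model. For $d_2\ge2$, therefore, no other reading of the retrial rule can make (\ref{main}) true with the printed equations.

\begin{Rem}\rm
For $d_1=d_2=1$, the printed equations are the forward equations of an M/M/1 retrial queue. They describe a different system, in which every retrial goes to the customer's own server. There the $N$ queues are independent, so $EU^{(N)}(t)$ solves those linear equations and each entry of $U^{(N)}(t)$ has variance at most $1/(4N)$. Thus $E\rho(U^{(N)}(t),EU^{(N)}(t))^2\le1/N$, and (\ref{main}) follows for that system as in the last step of Theorem \ref{limit}.
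\end{Rem}

\section{Concluding remarks}

We have proved the uniform mean-field limit of the retrial supermarket model, with corrected limiting equations, in three steps: computing the drift (Section 3), checking a one-sided Lipschitz condition (Lemma \ref{osl}), and applying Dynkin's formula to a squared distance (Lemma \ref{comp}). The weights $k^{-2}$ absorb the retrial rates $k\theta$, and the coordinates $w_k$ and $n$ give the term containing the unbounded factor $m$ a favorable sign.

Our results concern bounded time intervals. For $\lambda<\mu$, Equations (\ref{eb}) and (\ref{em}) show that any fixed point in $\Omega$ has $b=\lambda/\mu$ and $m=\lambda b^{d_1}/[\theta(1-b^{d_2})]$. We have not studied convergence to a fixed point or the interchange of the limits in $N$ and $t$.

\end{document}
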